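# The Exact Minimum Time Headway for Mean-Square String Stability of Three-Gain CACC under Burst Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vehicle-to-vehicle communication allows a platoon to use a shorter time headway, and a designer needs to know how much of this benefit survives packet loss. The existing rule $h\ge 2\tau/(1+\gamma K_a)$, with actuation lag $\tau$, reception rate $\gamma$ and feedforward gain $K_a$, concerns only the average trajectory. We instead require the mean square of the maximum spacing error to be bounded uniformly along the platoon. We consider the standard three-gain linear controller, independent stationary links, and lost packets replaced by zero. For continuous-time Gilbert channels, we determine the exact infimum of the headway over all feedback gains. It is given by a Bessel function zero and always exceeds the existing rule. Below it, the mean-square error grows exponentially along the platoon for every internally stable choice of gains. When only $\gamma$ is known and $K_a$ is also optimized, the exact threshold is $\tau(1+\sqrt{1-\gamma})$. Finally, for two-predecessor lookup with an on/off Gilbert second link, we derive the exact mean dynamics.

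## I. Introduction

The throughput of a vehicle platoon is set by how closely its members can follow one another. The spacing cannot be reduced freely, because a maneuver of the leader may then be amplified from one vehicle to the next. A platoon in which this does not happen is called string stable.

Adaptive Cruise Control (ACC) uses only on-board measurements. Cooperative ACC (CACC) also receives the predecessor's acceleration over a vehicle-to-vehicle (V2V) link, and CACC+ adds data from the second vehicle ahead. We use the model of Vegamoor, Rathinam and Darbha [1]. Each follower obeys
$$\ddot x_i=a_i,\qquad \tau\dot a_i+a_i=u_i, \tag{1}$$
and the CACC law is
$$u_i=w_i(t)K_aa_{i-1}-K_v(v_i-v_{i-1})-K_pe_i,\qquad e_i=x_i-x_{i-1}+d+hv_i. \tag{2}$$
Here $h$ is the time headway, $d$ is the standstill distance, and $w_i(t)$ describes packet reception.

For ACC, the smallest string stable headway is $2\tau$ [2]. With a perfect link it is $2\tau/(1+K_a)$ [3]. For burst losses with reception rate $\gamma$, the mean trajectory was analyzed in [1], which gave the rule
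$$h\ge \frac{2\tau}{1+\gamma K_a}. \tag{3}$$
That work also argued that safety depends on the maximum spacing error, and bounded this error for deterministic strings by the energy of the leader's acceleration. These two results do not combine into a bound for the lossy platoon, since a mean trajectory does not control individual runs. Moreover, (3) does not depend on how long the bursts last.

Other researchers have looked beyond the mean. Acciani et al. [4] make the mean string stable and then reduce the variance. Qin and Orosz [5] study second moments under random delays. Gordon et al. [6] characterize convergence in time for lossy platoons of fixed length. Sufficient conditions for string stability under packet loss appear in [7], and additive noise is treated in [8]. Ma et al. [9] obtain a headway bound similar in shape to ours, but for the mean dynamics with an uncertain average gain. To our knowledge, the smallest headway that controls the actual errors under burst loss has not been determined.

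This paper makes three contributions, all for independent links:

- For law (2) and a continuous-time Gilbert channel with variance $\sigma^2$ and relaxation rate $\lambda$, the infimum of the mean-square string stable headways over all $K_v,K_p$ is
$$h_{\min}=\frac{2\tau(1-\gamma K_a)}{1-\gamma^2K_a^2-(\lambda\tau\nu)^2}, \tag{4}$$
where $\nu$ is the largest order for which $J_\nu'\big(K_a\sigma/(\lambda\tau)\big)=0$. If the denominator is not positive, no headway suffices.
- If only the reception rate of a stationary channel is known, the threshold over all three gains is
$$h_\gamma=\tau\big(1+\sqrt{1-\gamma}\big). \tag{5}$$
- For CACC+ with a continuous-time on/off Gilbert second link, we find the exact deterministic equivalent of the mean dynamics. Only an approximation was obtained in [1].

## II. Maximum Spacing Errors in a Lossy String

Followers are indexed by $i\ge1$. The platoon is in steady state for $t\le0$. A *maneuver* is a deterministic $a_0\in L^2$ that vanishes for $t<0$. Throughout, $h>0$ and $K_a>0$, while $K_v,K_p$ are real. We write
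$$k=\gamma K_a,\qquad b=K_v+K_ph,\qquad D(s)=\tau s^3+s^2+bs+K_p .$$
The polynomial $D$ is Hurwitz exactly when $K_p>0$ and $b>\tau K_p$.

**Assumption A.** The $w_i$ are independent copies of a measurable stationary process with values in $[0,1]$, mean $\gamma\in(0,1)$ and continuous autocovariance $r$. We put $\sigma^2=r(0)$.

**Definition (Mean-Square String Stability).** The platoon is mean-square string stable if $D$ is Hurwitz and there is an $M$ such that, for every maneuver and every $i$,
$$\mathbb E\|e_i\|_\infty^2\le M^2\|a_0\|_2^2 .$$

This is the stochastic counterpart of the bound in [1, Theorem 1], with zero initial errors.

Let $n_i=(w_i-\gamma)a_{i-1}$. Laplace transformation of (1) and (2) gives
$$a_i=Ha_{i-1}+Gn_i,\qquad e_i=H_ea_{i-1}+G_en_i, \tag{6}$$
where
$$H=\frac{ks^2+K_vs+K_p}{D},\qquad G=\frac{K_as^2}{D},$$
$$H_e=\frac{(hk-\tau)s+k+hK_v-1}{D},\qquad G_e=\frac{K_a(1+hs)}{D}.$$
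Suppose $D$ is Hurwitz. Since $|n_i|\le|a_{i-1}|$, the Cauchy–Schwarz inequality gives, on every sample path,
$$\|e_i\|_\infty\le C_e\|a_{i-1}\|_2,\qquad C_e=\|H_e\|_{\mathcal H_2}+\|G_e\|_{\mathcal H_2}. \tag{7}$$

By Bochner's theorem, $r(t)=\int e^{j\xi t}\,\Pi(d\xi)$ for a symmetric measure $\Pi$ of mass $\sigma^2$. Define
$$(\mathcal Cf)(\omega)=\int f(\omega-\xi)\,\Pi(d\xi).$$
This operator is symmetric, preserves nonnegativity, and has norm at most $\sigma^2$ on every $L^p$. In the time domain it is multiplication by $r$.

For deterministic $a\in L^1\cap L^2$, the Fourier transform of $(w_i-\gamma)a$ has mean zero and second moment
$$\iint r(t-t')a(t)a(t')e^{-j\omega(t-t')}dt\,dt'=\mathcal C|\hat a|^2(\omega).$$
This extends to $a\in L^2$ by density. As $a_{i-1}$ is independent of $w_i$, the spectra $S_i=\mathbb E|\hat a_i|^2$ satisfy
$$S_i=|H|^2S_{i-1}+|G|^2\mathcal CS_{i-1},\qquad \mathbb E|\hat e_i|^2\ge|G_e|^2\mathcal CS_{i-1}, \tag{8}$$
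with transfer functions evaluated at $j\omega$. Thus packet loss moves energy between frequencies, an effect that is absent from the mean.

To compare attenuation with this effect, let $U=K_a^2(1-|H|^2)/|G|^2$ for $\omega\ne0$. Expanding,
$$U=\tau^2\omega^2+1-k^2-2\tau b+\frac{b^2-K_v^2-2K_p(1-k)}{\omega^2}.$$
Completing the square gives
$$U=\Big(\tau\omega-\frac{\alpha}{\omega}\Big)^2-\frac{\delta^2}{\omega^2}+\beta, \tag{9}$$
where
$$\delta=K_v-\frac{1-k}{h},\qquad \alpha=\delta+K_ph,\qquad \beta=(1-k)\Big(1+k-\frac{2\tau}{h}\Big).$$
Note that $\beta$ does not depend on $K_v$ or $K_p$. For real $f\in L^2$ with $\int|U|f^2<\infty$, put
$$\Phi[f]=\int Uf^2\,d\omega-K_a^2\langle f,\mathcal Cf\rangle .$$
The following theorem is our tool for optimizing the headway.

**Theorem 1.** *Suppose Assumption A holds and $D$ is Hurwitz.*

*(a) The platoon is mean-square string stable if, for some $\eta>0$, either*

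- *(i) $U\ge K_a^2\sigma^2+\eta$, or*
- *(ii) $r\in L^2$ and $\Phi[f]\ge\eta\|f\|_2^2$ for all $f$.*

*(b) Suppose $r\in L^2$, $\sigma>0$, and $\Phi[f]<0$ for some $f$. Then for every nonzero maneuver of finite duration there is $\rho>1$ such that $\mathbb E\|e_i\|_\infty^2\ge\rho^i$ for all large $i$.*

*Proof.* (a) In both cases $U\ge\eta$. In case (ii) this follows by testing with $f\ge0$. Fix $n$, set $\phi_n=1$, and define
$$\phi_{m-1}=|H|^2\phi_m+\mathcal C(|G|^2\phi_m),\qquad m=n,\dots,1 .$$
By (8), $\int S_n=\int S_0\phi_0$. The function $\psi=\sum_{m=1}^n|G|^2\phi_m$ is nonnegative, bounded and integrable. Summing the recursion gives
$$\phi_0+\sum_{m=1}^n(1-|H|^2)\phi_m=1+\mathcal C\psi. \tag{10}$$
Hence $\phi_0\le1+\mathcal C\psi$ and
$$U\psi\le K_a^2(1+\mathcal C\psi). \tag{11}$$

In case (i), taking suprema in (11) gives $\|\psi\|_\infty\le K_a^2/\eta$.

In case (ii), multiply (11) by $\psi$ and integrate. This shows that $I=\int U\psi^2$ is finite and that
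$$\Phi[\psi]\le K_a^2\int\psi\le K_a^2\Big(I\int U^{-1}\Big)^{1/2}.$$
The last integral is finite because $U\ge\eta$ and $U\sim\tau^2\omega^2$ at infinity. Also,
$$I\le\Phi[\psi]+K_a^2\sigma^2\|\psi\|_2^2\le(1+K_a^2\sigma^2/\eta)\,\Phi[\psi].$$
Therefore $I$, and with it $\|\psi\|_2$, is bounded independently of $n$. Since $\Pi$ has an $L^2$ density, so is $\|\mathcal C\psi\|_\infty$.

In either case, $1+\mathcal C\psi\le\Lambda$ for a constant $\Lambda$ independent of $n$. Thus $\mathbb E\|a_n\|_2^2\le\Lambda\|a_0\|_2^2$, and (7) proves (a).

(b) Replacing $f$ by $|f|$ and truncating, we may assume that $f$ is nonnegative, bounded and supported in a compact set $\Omega$ not containing $0$. Put
$$y=f/|G|,\qquad \mathcal M=|H|^2+|G|\,\mathcal C\,|G| .$$
The operator $\mathcal M$ is bounded, self-adjoint and preserves nonnegativity. Moreover,
$$\langle y,\mathcal My\rangle-\|y\|_2^2=-\Phi[f]/K_a^2>0 .$$
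So $\rho_0=\langle y,\mathcal My\rangle/\|y\|_2^2>1$. By the spectral theorem and Jensen's inequality, $\langle y,\mathcal M^my\rangle\ge\rho_0^m\|y\|_2^2$ for even $m$.

The function $S_0$ is bounded and continuous, with isolated zeros, and $\Pi$ has a density. Hence $\mathcal CS_0$ and $\mathcal C(|G|^2\mathcal CS_0)$ are continuous and everywhere positive. It follows that $S_1,S_2\ge c|G|y$ for some $c>0$. By (8),
$$S_{l+m}\ge c|G|\mathcal M^my,\qquad l=1,2 .$$
Pairing with $y/|G|$ gives $\int_\Omega S_i\ge c'\rho_0^i$ for all $i\ge1$. As $\mathcal C|G_e|^2$ is continuous and positive, (8) then yields $\mathbb E\|e_i\|_2^2\ge c''\rho_0^i$ for $i\ge2$.

It remains to pass to the maximum. Choose $\kappa>0$ with $D(s-\kappa)$ Hurwitz. By (6), there is a deterministic $B>1$ such that $\|e^{\kappa t}e_i\|_2\le B^i\|e^{\kappa t}a_0\|_2$. Splitting the time axis at $t=i\ln B/\kappa$ gives
$$\|e_i\|_2^2\le \frac{i\ln B}{\kappa}\|e_i\|_\infty^2+\|e^{\kappa t}a_0\|_2^2 .$$
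The claim follows for any $\rho\in(1,\rho_0)$. ∎

**Remark (standstill distance).** While speeds are nonnegative, a collision requires $e_i\ge d$. In part (a), $\int S_0\phi_m=\int S_{n-m}$ and each $\phi_m\le\Lambda$. So (7), (10) and Markov's inequality give
$$\mathbb P\Big(\max_{i\le N}\|e_i\|_\infty\ge d\Big)\le\frac{C_e^2\Lambda}{2\pi d^2}\int|\hat a_0|^2\min\Big\{N,\frac1{1-|H|^2}\Big\}d\omega .$$
The designs below have $\delta=0$, so $(1-|H|^2)^{-1}=O(1+\omega^{-2})$. For a maneuver of finite duration, the bound is then $O(\sqrt N/d^2)$. It is $O(1/d^2)$, uniformly in $N$, if the leader returns to its initial speed.

## III. Minimum Headway for Lossy One-Predecessor Lookup

### A. The Gilbert Channel

We use the continuous-time form of Gilbert's model [10]. A link moves from Good to Bad at rate $p>0$ and back at rate $q>0$. Its gain is $1$ in the Good state and $R\in[0,1)$ in the Bad state. Then
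$$\lambda=p+q,\qquad\gamma=1-\frac{p(1-R)}{\lambda},\qquad \sigma^2=\frac{(1-R)^2pq}{\lambda^2},\qquad r(t)=\sigma^2e^{-\lambda|t|}.$$
We call the case $R=0$ an *on/off* channel. It has $\sigma^2=\gamma(1-\gamma)$ and mean burst length $1/(\gamma\lambda)$. The packet-by-packet model is treated in a remark below.

### B. The Exact Threshold

Besides $\gamma$, the channel enters the answer through one number:
$$\varepsilon=\sup_{\|g\|_2=1}\Big\{K_a^2\int r(t)g(t)^2dt-4\tau^2\int\dot g(t)^2dt\Big\}. \tag{12}$$
By Plancherel's theorem, $\varepsilon$ is the smallest constant such that
$$K_a^2\langle g,\mathcal Cg\rangle\le\int(4\tau^2\omega^2+\varepsilon)\,g^2\,d\omega\quad\text{for all real }g\in L^2. \tag{13}$$
Eigenvalue problems of this type are familiar from moment calculations in random media [11]. The main task here is to show that no choice of gains can improve on (12).

**Theorem 2.** *Suppose Assumption A holds and $r(t)=\sum_l\sigma_l^2e^{-\lambda_l|t|}$, a nonempty finite sum with $\sigma_l,\lambda_l>0$. Let*
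$$h_{\min}=\frac{2\tau(1-k)}{1-k^2-\varepsilon}$$
*if $k^2+\varepsilon<1$, and $h_{\min}=\infty$ otherwise.*

*(a) If $h>h_{\min}$, the platoon is mean-square string stable for $K_v=(1-k)/h$ and all sufficiently large $K_p$.*

*(b) If $h<h_{\min}$, then for all $K_v,K_p$ with $D$ Hurwitz, and every nonzero maneuver of finite duration, $\mathbb E\|e_i\|_\infty^2$ grows exponentially in $i$.*

*(c) We have $0<\varepsilon\le K_a^2\sigma^2$, so $h_{\min}>2\tau/(1+k)$. For a Gilbert channel, $\varepsilon=(\lambda\tau\nu)^2$, where $\nu>0$ is the largest order with $J_\nu'(z)=0$ and $z=K_a\sigma/(\lambda\tau)$.*

*Proof.* We begin with (c). The upper bound follows from $r\le\sigma^2$. For positivity, test (12) with $L^{-1/2}g(t/L)$, where $g$ is a Gaussian. As $L\to\infty$, the first term is of order $L^{-1}$ and the second is of order $L^{-2}$.

Since $r$ vanishes at infinity, the operator $4\tau^2\,d^2/dt^2+K_a^2r$ has essential spectrum $(-\infty,0]$. Hence $\varepsilon$ is its largest eigenvalue, and the eigenfunction $g$ is positive and even.

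For a Gilbert channel, we use the classical substitution for an exponential well, $y=ze^{-\lambda t/2}$ on $t>0$. The eigenvalue equation becomes
$$y^2g_{yy}+yg_y+(y^2-\nu^2)g=0,\qquad \nu=\sqrt\varepsilon/(\lambda\tau).$$
Its square-integrable solution is $J_\nu(y)$, and evenness requires $J_\nu'(z)=0$. Conversely, every $\nu>0$ with $J_\nu'(z)=0$ produces an eigenvalue $(\lambda\tau\nu)^2$. This proves (c).

(b) By Theorem 1(b), it suffices to show that $\Phi\ge0$ implies $h\ge h_{\min}$. So assume $\Phi\ge0$. Testing with $f\ge0$ gives $U\ge0$, that is, $|H|\le1$.

At $\omega^2=b/\tau$, the denominator of $H$ equals $K_p-b/\tau<0$, and its numerator has real part $K_p-kb/\tau$. Therefore $k\le1$. Letting $\omega\to0$ in (9) gives $\alpha^2\ge\delta^2$. Since $\alpha-\delta=K_ph>0$, it follows that $\alpha>0$. Define
$$\omega_0=\sqrt{\alpha/\tau},\qquad X(\omega)=\tfrac12\big(\omega-\omega_0^2/\omega\big).$$
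By (9), $U\le4\tau^2X^2+\beta$.

Take a real continuous $g$ of compact support, and let $f=g\circ X$. Then $f$ has compact support away from $0$. The measure $\Pi$ is a positive combination of Poisson kernels, so the Lemma in the Appendix gives
$$\|f\|_2^2=2\|g\|_2^2,\qquad \int X^2f^2=2\int x^2g^2,\qquad \langle f,\mathcal Cf\rangle\ge2\langle g,\mathcal Cg\rangle .$$
Consequently,
$$0\le\tfrac12\Phi[f]\le\int(4\tau^2x^2+\beta)g^2\,dx-K_a^2\langle g,\mathcal Cg\rangle .$$
Both feedback gains have disappeared from the right side. By density and (13), $\beta\ge\varepsilon>0$. Hence $k<1$ and
$$1-k^2-\varepsilon\ge2\tau(1-k)/h>0,$$
which says $h\ge h_{\min}$.

(a) Now $\beta>\varepsilon$, $k<1$ and $h>\tau$. With the stated $K_v$, the polynomial $D$ is Hurwitz for every $K_p>0$. Also $\delta=0$, and
$$U-\beta=\tau^2(|\omega|-\omega_0)^2(1+\omega_0/|\omega|)^2,\qquad\omega_0^2=K_ph/\tau .$$
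Write $f=f_++f_-+f_o$, where $f_\pm$ are the restrictions of $f$ to the bands $|\omega\mp\omega_0|\le\sqrt{\omega_0}$. Fix $\vartheta\in(0,1)$. For large $\omega_0$, we have $U-\beta\ge4(1-\vartheta)\tau^2(\omega\mp\omega_0)^2$ on the bands, and $U-\beta\ge\tau^2\omega_0$ elsewhere.

As $\mathcal C$ commutes with translations, a convex combination of (13) and $\|\mathcal C\|\le\sigma^2$ gives
$$K_a^2\langle f_\pm,\mathcal Cf_\pm\rangle\le\int(U-\beta)f_\pm^2+(\varepsilon+\vartheta K_a^2\sigma^2)\|f_\pm\|_2^2 .$$
For $\omega_0\ge4$, the two bands are at least $\omega_0$ apart. Hence
$$2|\langle f_+,\mathcal Cf_-\rangle|\le\Pi(|\xi|\ge\omega_0)\,\|f\|_2^2 .$$
The terms of $\langle f,\mathcal Cf\rangle$ that involve $f_o$ total at most $\sigma^2\big(\vartheta\|f\|_2^2+(1+\vartheta^{-1})\|f_o\|_2^2\big)$. Altogether,
$$\begin{aligned}\Phi[f]\ge{}&\big[\beta-\varepsilon-2\vartheta K_a^2\sigma^2-K_a^2\Pi(|\xi|\ge\omega_0)\big]\|f\|_2^2\\&+\big[\tau^2\omega_0-(1+\vartheta^{-1})K_a^2\sigma^2\big]\|f_o\|_2^2 .\end{aligned} \tag{14}$$
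Both brackets are positive if we take $\vartheta$ small and then $K_p$ large. Theorem 1(a) completes the proof. ∎

**Remark (moderate gains).** For a Gilbert channel and $K_v=(1-k)/h$, *every* $K_p>0$ works once $h$ exceeds $h_{\min}$ evaluated at $\lambda/2$. Indeed, $\{|X|\le x\}$ has measure $4x$, so $4\tau^2X^2$ is equimeasurable with $\tau^2\omega^2$. Let $f^*$ be the symmetric decreasing rearrangement of $|f|$. The Hardy–Littlewood and Riesz inequalities [12] give
$$\int4\tau^2X^2f^2\ge\int\tau^2\omega^2(f^*)^2,\qquad\langle f,\mathcal Cf\rangle\le\langle f^*,\mathcal Cf^*\rangle .$$
Hence $\Phi[f]\ge(\beta-\varepsilon')\|f\|_2^2$, where $\varepsilon'$ is (12) with $\tau$ halved. Halving $\tau$ there is equivalent to halving $\lambda$. Thus a large $K_p$ gains at most a factor of two in tolerable burst length.

**Remark (uncertain lag).** If $K_a\le1$, the gains in (a) can be chosen to work for every common lag $\tau'\in(0,\tau]$. Rescaling time in (12) shows that $\varepsilon$ is a supremum of convex functions of $\tau'$, so $\beta-\varepsilon$ is concave in $\tau'$. It is positive at $\tau'=\tau$, and at $\tau'=0$ it equals $1-K_a^2\,\mathbb Ew_i^2>0$. For small $\tau'$, condition (i) of Theorem 1 applies. On the remaining compact interval, (14) is uniform.

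**Remark (sampled channels).** Consider the model of [1], with step $\Delta t$, transition probabilities $P,Q>0$ with $P+Q<1$, and reception probability $R<1$ in the Bad state. Give the links independent uniform clock phases. Then $r$ linearly interpolates the values $r(0)=\gamma(1-\gamma)$ and
$$r(n\Delta t)=\sigma_s^2(1-P-Q)^{|n|}\quad(n\ne0),\qquad\sigma_s^2=\frac{(1-R)^2PQ}{(P+Q)^2}.$$
The proof of (a) uses only $r\in L^2$, so it applies with this $r$ in (12). By convexity, $r(t)\ge\sigma_s^2e^{-\lambda|t|}$ with $\lambda=-\ln(1-P-Q)/\Delta t$. Increasing $r$ lowers $\Phi$, so (b) applies with this exponential in (12). The two covariances differ by $O(\Delta t)$ in $L^1$. Since $\|g\|_\infty^2\le\|g\|_2\|\dot g\|_2$, the two values of $\varepsilon$ merge as $\Delta t\to0$ with $\gamma,\sigma_s,\lambda$ fixed.

**Remark (no exact algebraic test).** Take $\tau=1$, rational $\gamma$ and $K_a\le1$, and an on/off channel. The set of stabilizable pairs $(\lambda,h)$ cannot be described by finitely many polynomial or linear matrix inequalities with algebraic coefficients, even with auxiliary variables. Otherwise, by the Tarski–Seidenberg theorem, $\{\lambda:\nu=1/2\}$ would be semialgebraic over the real algebraic numbers. This set is nonempty, because $\nu$ varies continuously from $\infty$ to $0$. It would therefore contain an algebraic $\lambda$, giving an algebraic $z\ne0$ with $J_{1/2}'(z)=0$, that is, $\tan z=2z$. This contradicts Lindemann's theorem that $e^{2jz}$ is transcendental.

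### C. When Only the Reception Rate Is Known

A receiver can measure $\gamma$ much more easily than the statistics of its bursts. The next theorem gives the best rule that uses $\gamma$ alone.

**Theorem 3.** *Let $\gamma\in(0,1)$ and $h_\gamma=\tau(1+\sqrt{1-\gamma})$.*

*(a) If $h>h_\gamma$, take*
$$K_a=\tau/h,\qquad K_v=(1-\gamma K_a)/h,\qquad\text{any }K_p>0 .$$
*The platoon is then mean-square string stable for every channel of mean $\gamma$ satisfying Assumption A, even if the vehicles have different lags $\tau_i\in(0,\tau]$. The constant $M$ depends only on $\tau,\gamma,h,K_p$.*

*(b) If $h<h_\gamma$, then for every on/off Gilbert channel of mean $\gamma$ with sufficiently small $\lambda$, no gains $K_a>0$, $K_v$, $K_p$ make the platoon with common lag $\tau$ mean-square string stable.*

*Proof.* Put $\theta=\tau/h$ and $\eta=(1-\theta)^2-(1-\gamma)\theta^2$. For $h>\tau$, the sign of $\eta$ is that of $h-h_\gamma$. Direct expansion gives
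$$\beta-K_a^2\gamma(1-\gamma)=\eta-\gamma(K_a-\theta)^2. \tag{15}$$

(a) Here $\eta>0$, $K_a=\theta$ and $\delta=0$. Also $\sigma^2\le\gamma(1-\gamma)$, because $0\le w_i\le1$. Lowering the lag increases $\beta$. Hence (9) and (15) give $U_m\ge K_a^2\sigma^2+\eta$ for every vehicle $m$.

Repeat the proof of Theorem 1(a) with $H_m,G_m$ at step $m$. Identity (10) gives $(K_a^2\sigma^2+\eta)\psi\le K_a^2(1+\mathcal C\psi)$, and so
$$\mathbb E\|a_n\|_2^2\le\Big(1+\frac{\theta^2\gamma(1-\gamma)}{\eta}\Big)\|a_0\|_2^2 .$$
Each $D_m$ is Hurwitz. The constants in (7) are uniformly bounded, because
$$\Big\|\frac{c_1s+c_0}{D_m}\Big\|_{\mathcal H_2}^2=\frac{c_1^2K_p+c_0^2}{2K_p(b-\tau_mK_p)}$$
and $b-\tau_mK_p\ge b-\tau K_p>0$.

(b) By Theorem 2, $h_{\min}>\tau$ always, and $h_{\min}=\infty$ when $K_a\ge1/\gamma$. So assume $\tau<h<h_\gamma$ and $K_a<1/\gamma$. Then $\eta<0$, and (15) gives $\beta\le K_a^2\sigma^2-|\eta|$.

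Choose $g$ with $\|g\|_2=1$ and $4\tau^2\|\dot g\|_2^2<|\eta|/2$. For all small $\lambda$,
$$\gamma^{-2}\sigma^2\int(1-e^{-\lambda|t|})g^2\,dt<|\eta|/2 .$$
By (12), $\varepsilon>K_a^2\sigma^2-|\eta|\ge\beta$ for all $K_a<1/\gamma$ at once. This means $h<h_{\min}$, and Theorem 2(b) applies. ∎

## IV. Exact Mean Dynamics for Two-Predecessor Lookup

In the CACC+ scheme of [1], each vehicle $i\ge2$ adds to (2) the term
$$w_i'(t)\big\{K_aa_{i-2}-K_v(v_i-v_{i-2})-K_p(x_i-x_{i-2}+2d+2hv_i)\big\}.$$
The second link multiplies the vehicle's own state, which is correlated with it. Replacing $w_i'$ by its mean $\mu$ is therefore only an approximation. It becomes exact when $\mu$ is replaced by a suitable transfer function.

**Theorem 4.** *Suppose Assumption A holds. Let the $w_i'$ be stationary on/off Gilbert channels with mean $\mu$ and relaxation rate $\lambda$, independent of each other and of the $w_i$. Put*
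$$F(s)=(K_v+2K_ph)s+K_p,\qquad \mu_e(s)=\frac{\mu\,D(s+\lambda)}{D(s+\lambda)+(1-\mu)F(s+\lambda)}.$$
*For $i\ge2$ and large $\operatorname{Re}s$, the Laplace transforms $\bar X_i$ of the mean position deviations satisfy*
$$(D+\mu_eF)\bar X_i=(ks^2+K_vs+K_p)\bar X_{i-1}+\mu_e(K_as^2+K_vs+K_p)\bar X_{i-2}.$$

*Proof.* In deviation variables, with $\partial=d/dt$,
$$D(\partial)x_i=f_1+w_i'\,\big(f_2-F(\partial)x_i\big), \tag{16}$$
where
$$f_1=w_iK_aa_{i-1}+K_vv_{i-1}+K_px_{i-1},\qquad f_2=K_aa_{i-2}+K_vv_{i-2}+K_px_{i-2}.$$
Both are independent of $w_i'$. The followers' states have deterministic exponential bounds, so the transforms exist.

Let $\chi=w_i'-\mu$. The process $e^{\lambda t}\chi(t)$ is a martingale, also conditionally on the other links. Integration by parts gives the Shapiro–Loginov formula [13],
$$\mathbb E[\chi\dot y]=(\partial+\lambda)\mathbb E[\chi y],\qquad y=x_i,v_i,a_i .$$
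Let $Y$, $Z$ and $W$ be the transforms of $\mathbb E[\chi x_i]$, $\mathbb E[f_2-F(\partial)x_i]$ and $\mathbb E[w_i'(f_2-F(\partial)x_i)]$. Then
$$W=\mu Z-F(s+\lambda)Y .$$
Multiply (16) by $\chi$, use $\chi w_i'=(1-\mu)w_i'$, and take expectations. This gives $D(s+\lambda)Y=(1-\mu)W$. Eliminating $Y$ yields $W=\mu_eZ$, and the expectation of (16) is the claimed identity. ∎

**Remark.** For positive gains, $\mu_e(0)<\mu$, so averaging overstates the weight of the second link at low frequency. As $\lambda\to\infty$, $\mu_e(s)\to\mu$, which recovers the approximation in [1]. As $\lambda\to0$, $\mu_e(0)\to\mu/(2-\mu)$.

## V. Numerical Examples

The table evaluates (4) for $\tau=0.4$ s, $K_a=1$ and an on/off channel with $\gamma=0.9$.

| Mean burst length (s) | $\nu$ | $z$ | $h_{\min}$ (s) |
|---|---|---|---|
| $\to0$ | $\to0$ | $\to0$ | 0.421 |
| 1.73 | 1/2 | 1.166 | 0.461 |
| 2.73 | 1 | 1.841 | 0.489 |
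| 4.52 | 2 | 3.054 | 0.528 |
| 9.50 | 5 | 6.416 | 0.591 |
| $\to\infty$ | $\to\infty$ | $\to\infty$ | 0.800 |

Rule (3) gives 0.421 s in every row. With very long bursts, this gain does no better than ACC, although 90% of the packets arrive. Lowering $K_a$ to about 0.76, as in Theorem 3, allows a headway of 0.53 s for every burst length.

For short bursts, (3) is very accurate. Using $\|g\|_\infty^2\le\|g\|_2\|\dot g\|_2$ in (12) gives
$$\varepsilon\le\frac{K_a^4\|r\|_1^2}{16\tau^2}.$$
The CACC simulations in [1] use $P=R=0.2$, $Q=0.1$, $\Delta t=0.01$ s, $K_a=0.8$ and $\tau=0.37$ s. For these values $\varepsilon<2\times10^{-5}$, which is consistent with the agreement reported there.

## VI. Conclusion

For the three-gain CACC law with independent continuous-time Gilbert links, we found the exact infimum of the headways that keep the maximum spacing errors uniformly bounded in mean square. It approaches the mean-based rule for short bursts and can be much larger for long ones. When only the reception rate is known, the optimal rule is $h>\tau(1+\sqrt{1-\gamma})$ with $K_a=\tau/h$. A loss rate of 1% then costs 10% in headway.

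The thresholds here are mean-square thresholds, and we make no claim about stability exactly at $h=h_{\min}$. For CACC+, we have determined only the mean dynamics. Optimizing its mean-square headway, and treating receivers that hold or predict lost data, are natural next steps.

## Appendix: An Inequality for Boole's Transformation

Let $P_y(x)=y/\big(\pi(x^2+y^2)\big)$ be the Poisson kernel. The covariance $e^{-\lambda|t|}$ has spectral density $P_\lambda$. The norm identity below is due to Boole [14]. To prove the inequality, we use the counting-function change of variables from the theory of composition operators [15].

**Lemma.** *Let $\omega_0>0$ and $X(\omega)=\frac12(\omega-\omega_0^2/\omega)$. Let $g$ be real, continuous and compactly supported, and put $f=g\circ X$, with $f(0)=0$. Then $\|f\|_2^2=2\|g\|_2^2$, and for every $\lambda>0$,*
$$\langle f,P_\lambda*f\rangle\ge2\langle g,P_\lambda*g\rangle .$$

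*Proof.* Let $\tilde g(x+jy)=(P_y*g)(x)$ be the harmonic extension of $g$ to the upper half-plane $\mathbb H$. By Plancherel's theorem,
$$\int|\nabla\tilde g(x+jy)|^2dx=\frac1{2\pi}\int2t^2e^{-2|t|y}|\hat g(t)|^2dt .$$
Integrating in $y$ gives, for every $c\ge0$,
$$\langle g,P_{2c}*g\rangle=2\iint_{\mathbb H}|\nabla\tilde g(z)|^2\,(\operatorname{Im}z-c)_+\,dA(z), \tag{17}$$
where the left side means $\|g\|_2^2$ when $c=0$.

As a complex function, $X$ preserves the sign of the imaginary part. Hence $\tilde g\circ X$ is bounded and harmonic on $\mathbb H$. Its boundary values are $f$, so it equals $\tilde f$.

Each $z\in\mathbb H$ has two preimages $\zeta_1,\zeta_2\in\mathbb H$, counted with multiplicity. They are the roots of $\zeta^2-2z\zeta-\omega_0^2=0$, so $\zeta_1+\zeta_2=2z$.

Apply (17) to $f$ and change variables, using $|\nabla\tilde f|^2=(|\nabla\tilde g|^2\circ X)\,|X'|^2$:
$$\langle f,P_{2c}*f\rangle=2\iint_{\mathbb H}|\nabla\tilde g(z)|^2\big[(\operatorname{Im}\zeta_1-c)_++(\operatorname{Im}\zeta_2-c)_+\big]\,dA(z).$$
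By convexity of $y\mapsto(y-c)_+$, the bracket is at least $2(\operatorname{Im}z-c)_+$, with equality when $c=0$. Taking $c=0$ and $c=\lambda/2$ proves both claims. ∎

Applying the norm identity to $xg(x)$ gives $\int X^2f^2=2\int x^2g^2$, the remaining relation used in Theorem 2.
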